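# On the Invertibility of the Second Derivative of the Fenchel Conjugate of the Antidistance Function

Claude

*Autonomous unpublished manuscript*

Let $T$ be the Fréchet derivative, on the open unit ball, of the Fenchel conjugate of the antidistance function of a bounded set. In finite dimensions the derivative of $T$ is singular wherever it exists. It is shown that in a separable infinite dimensional Hilbert space the Gâteaux derivative of $T$ is non-invertible $\Gamma$-almost everywhere. Moreover, at $\Gamma$-almost every point where it is a Fredholm operator, sequences of approximate subgradients have strongly convergent subsequences. On the other hand, a convex body in $\ell_2$ is constructed for which the derivative exists everywhere, is strongly continuous, and is invertible almost everywhere on every three dimensional affine subspace, hence outside an Aronszajn null set. For strongly continuous derivatives the dimension three cannot be lowered.

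*Keywords:* Antidistance function, farthest points, Gâteaux derivative, homogeneous Monge–Ampère equation, $\Gamma$-null sets, Aronszajn null sets.

*2020 Mathematics Subject Classification:* 49J52, 46G05, 41A65.

## 1. Introduction

Every bounded subset $S$ of a Hilbert space gives rise to a convex function with a locally Lipschitz derivative, namely the Fenchel conjugate $\Delta_S^*$ of its antidistance function, considered on the open unit ball. This goes back to Westphal and Schwartz [12]. Zagrodny [13] studied the Gâteaux derivative $A(p)$ of the operator $T=D_F\Delta_S^*$. He proved that $A(p)$ is self-adjoint and that its kernel contains $\partial\Delta_S(T(p))-p$. He also obtained strong convergence of subgradients along subsequences when $A(p)$ is a *Fréchet* derivative with closed image and finite dimensional kernel.

In finite dimensions $\partial\Delta_S(T(p))$ contains a unit vector, so the kernel of $A(p)$ is never trivial. Thus $\Delta_S^*$ solves the homogeneous Monge–Ampère equation $\det A=0$, the equation of convex envelopes, see [9]. In infinite dimensions there may be no unit subgradient, but the range of $T$ is still of first category. This suggests the question addressed here: *is $A(p)$ non-invertible for almost every $p$?* At points of Fréchet differentiability it is non-invertible, see Fact 3.1. However, $T$ may have no such points, see Example 3.4.

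In a separable infinite dimensional Hilbert space the two main notions of null set give opposite answers.

- For every $S$, the operator $A(p)$ is non-invertible outside a $\Gamma$-null set. Outside such a set, Gâteaux differentiability also suffices for the compactness results of [13] just mentioned, see Theorem 4.2.
- There are convex bodies, arbitrarily close to the unit ball, for which $A$ exists everywhere, is strongly continuous, and is invertible almost everywhere on *every* three dimensional affine subspace. In particular $A$ is invertible almost surely for every nondegenerate Gaussian measure, although no $T(p)$ has a farthest point, see Theorem 6.1.
- If $A$ exists everywhere and is weakly continuous, then it is non-invertible almost everywhere on a generic translate of any plane, see Theorem 5.1. So within this class the dimension three is optimal. Whether it is optimal without continuity is not decided here.

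The closest earlier results are of first order. Continuous convex functions on $\ell_2$ are Fréchet differentiable $\Gamma$-almost everywhere, by Lindenstrauss and Preiss [5]. They may nevertheless be so only on an Aronszajn null set, by Matoušek and Matoušková [8]. In Section 4 we borrow from [5] the method of perturbing a surface by means of a new coordinate. In Section 6 we borrow from [8] and [10] the idea of attaching orthogonal directions to a dense set of points and estimating measures on finite dimensional sections. A threshold between the dimensions two and three is also known for porous sets in Hilbert space, see [6].

The second order results of Borwein and Noll [3] and Wang [11] concern the existence of second derivatives. It is known that a strongly continuous Gâteaux derivative which is invertible at one point does not yield local invertibility, see for example [4]. In Theorem 6.1 the derivative is invertible outside an Aronszajn null set, while the whole range of the monotone Lipschitz operator $T$ is of first category.

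## 2. Preliminaries

Throughout, $\mathbb H$ is a separable infinite dimensional real Hilbert space. Open balls, closed balls and spheres are written $\mathbb B(x,r)$, $\mathbb B[x,r]$ and $\mathbb S[x,r]$. The orthogonal projection onto a closed subspace $W$ is $P_W$, and $|E|$ is the Lebesgue measure of $E$ in the finite dimensional space under consideration.

The set $S\subset\mathbb H$ is bounded and has at least two points. Put
$$\Delta_S(x):=\sup_{s\in S}\|x-s\|,\qquad Q_S(x):=\{s\in S\mid \|x-s\|=\Delta_S(x)\},$$
$$\Delta_S^*(p):=\sup_{x\in\mathbb H}\big(\langle p,x\rangle-\Delta_S(x)\big).$$
A sequence $\{s_i\}$ in $S$ is *maximizing* for $x$ if $\|x-s_i\|\to\Delta_S(x)$.

The next statement collects results from [12] and from [13, Proposition 4.1, Corollary 4.2 and its proof, Theorem 4.9, Facts 5.2 and 5.3].

**Theorem 2.1.** *For each $p\in\mathbb B(0,1)$ there is exactly one point $T(p)$ with $p\in\partial\Delta_S(T(p))$, and it is the Fréchet derivative of $\Delta_S^*$ at $p$. The operator $T$ is Lipschitz on $\mathbb B[0,\rho]$ for every $\rho<1$, and its range is of first category. If the Gâteaux derivative $A(p):=D_GT(p)$ exists, then it is self-adjoint and*
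$$\partial\Delta_S(T(p))\subset p+\ker A(p).\tag{1}$$

Since $T$ is monotone, $A(p)$ is nonnegative. Hence it is invertible if and only if
$$\lambda(p):=\inf_{\|h\|=1}\langle A(p)h,h\rangle>0.$$
It is *Fredholm* if its image is closed and its kernel is finite dimensional. In that case there is $c>0$ such that
$$\forall h\in\mathbb H,\quad \langle A(p)h,h\rangle\ge c\,\operatorname{dist}(h,\ker A(p))^2.\tag{2}$$
We call $A$ *strongly continuous* if $p\mapsto A(p)h$ is continuous for every $h$, and *weakly continuous* if $p\mapsto\langle A(p)h,h\rangle$ is continuous for every $h$.

Let $\mu$ be the product Lebesgue measure on $[0,1]^{\mathbb N}$. Let $\Gamma(\mathbb H)$ be the space of continuous maps $\gamma:[0,1]^{\mathbb N}\to\mathbb H$ with continuous partial derivatives $D_j\gamma$, with the topology of uniform convergence of $\gamma$ and of each $D_j\gamma$. A Borel set $E$, and any subset of it, is *$\Gamma$-null* if $\mu(\gamma^{-1}(E))=0$ for a residual set of $\gamma$. These sets form a $\sigma$-ideal and have empty interior. Every Lipschitz map from an open subset of $\mathbb H$ into $\mathbb H$ is Gâteaux differentiable outside a $\Gamma$-null set, see [5, Theorem 2.5].

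A Borel set is *Aronszajn null* if, for every sequence $\{v_i\}$ of nonzero vectors with dense span, it is a union of Borel sets $E_i$ with $E_i$ null on every line parallel to $v_i$. Such a set is null for every nondegenerate Gaussian measure. A Borel set which is Lebesgue null on every three dimensional affine subspace is Aronszajn null. See [2, Chapter 6] for both facts.

## 3. Approximate subgradients of the antidistance function

For $p\in\mathbb B(0,1)$ and $y\in\mathbb H$ put
$$G(y,p):=\Delta_S^*(y)+\Delta_S(T(p))-\langle y,T(p)\rangle=\Delta_S^*(y)-\Delta_S^*(p)-\langle T(p),y-p\rangle .$$
Thus $G(y,p)\le\varepsilon$ means that $y$ is an $\varepsilon$-subgradient of $\Delta_S$ at $T(p)$. The function $G(\cdot,p)$ is nonnegative, convex and weakly lower semicontinuous. It vanishes exactly on $\partial\Delta_S(T(p))$ and is infinite outside $\mathbb B[0,1]$.

Part (iii) below is a variant of [13, Proposition 6.1(i)].

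**Fact 3.1.** *Let $\rho\in\,]0,1[$, let $T$ be $L$-Lipschitz on $\mathbb B[0,\rho]$, and let $p\in\mathbb B(0,\rho)$.*

(i) *If $\{s_i\}$ is maximizing for $T(p)$, then the unit vectors $u_i:=(T(p)-s_i)/\|T(p)-s_i\|$, defined for large $i$, satisfy $G(u_i,p)\to0$.*

(ii) *For all $q\in\mathbb B[0,\rho]$ and $h\in\mathbb H$,*
$$\langle T(q)-T(p),h\rangle\le G(p+h,p)+L\|q-p\|^2.\tag{3}$$

(iii) *If $T$ is Fréchet differentiable at $p$, then $A(p)$ is not invertible.*

**Proof.** (i) Since $\Delta_S(x)\ge\langle u_i,x-s_i\rangle$ for all $x$, we have $\Delta_S^*(u_i)\le\langle u_i,s_i\rangle$. Hence $G(u_i,p)\le\Delta_S(T(p))-\|T(p)-s_i\|$.

(ii) Adding the inequalities
$$\Delta_S(T(q))\ge\Delta_S(T(p))+\langle p+h,T(q)-T(p)\rangle-G(p+h,p),$$
$$\Delta_S(T(p))\ge\Delta_S(T(q))+\langle q,T(p)-T(q)\rangle$$
gives $\langle T(q)-T(p),h\rangle\le G(p+h,p)+\langle T(q)-T(p),q-p\rangle$.

(iii) Apply (3) with $h=u_i-p$ and $q=p+tv$, and take the supremum over $\|v\|\le1$. Letting $i\to\infty$ and then $t\downarrow0$ gives $A(p)(u_i-p)\to0$, whereas $\|u_i-p\|\ge1-\rho$. □

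When $A(p)$ is injective, there are many orthogonal directions in which the first term on the right of (3) is small.

**Lemma 3.2.** *In the setting of Fact 3.1, assume that $A(p)$ exists and is injective. For every finite dimensional subspace $W$ and every $\varepsilon>0$ there is a unit vector $e\perp W$ such that*
$$\forall q\in\mathbb B[0,\rho],\quad\langle T(q)-T(p),e\rangle\le\varepsilon+\frac{L}{1-\rho}\|q-p\|^2 .$$

**Proof.** Take $u_i$ from Fact 3.1(i). Every weak cluster point of $\{u_i\}$ lies in $\partial\Delta_S(T(p))$, which equals $\{p\}$ by (1). Since $\|u_i-p\|\ge1-\rho$, the unit vectors $v_i:=(u_i-p)/\|u_i-p\|$ tend weakly to $0$. Hence $v_i$ differs from the normalization of $P_{W^\perp}v_i$ by a vector tending to $0$ in norm. By (3) and the bound $\|T(q)-T(p)\|\le2L$, this normalization has the required property for large $i$. □

The next proposition produces sets with a prescribed operator $T$. It is a Hilbert space relative of the description of antidistance functions on $\mathbb R^n$ by Martínez-Legaz [7]. A similar passage from a function on the ball to a set is used for nearest points in [1, Proposition 2.1].

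**Proposition 3.3.** *Let $\Phi:\mathbb B(0,2)\to\mathbb R$ be convex with a Lipschitz Fréchet derivative. Assume that for each $p\in\mathbb B(0,1)$ there are unit vectors $u_i$ tending weakly to $p$ with $\limsup_i\Phi(u_i)\le\Phi(p)$. Put $M:=\sup_{\mathbb B[0,1]}|\Phi|$. Then for every sufficiently small $\eta>0$ there is a closed convex set $S$ such that*
$$\mathbb B[0,1-M\eta]\subset S\subset\mathbb B[0,1+M\eta]\quad\text{and}\quad\Delta_S^*=\eta\Phi-1\ \text{ on }\mathbb B[0,1].$$

**Proof.** Put $f:=\eta\Phi-1$ and, for unit vectors $u$,
$$r(u):=\langle\nabla f(u),u\rangle-f(u),\qquad s(u):=\nabla f(u)-r(u)u .$$
For small $\eta$ we have $r\ge\frac12$, and $\nabla f$ is $\frac12$-Lipschitz. So for unit vectors $u,v$,
$$\langle s(u),v\rangle=f(u)+\langle\nabla f(u),v-u\rangle+\tfrac12r(u)\|v-u\|^2\ge f(v),$$
with equality when $u=v$. Let $S$ be the closed convex hull of the points $s(u)$. Then $\inf_{s\in S}\langle s,v\rangle=f(v)$ on $\mathbb S[0,1]$. This gives both inclusions and the formula
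$$\Delta_S(x)=\sup_{\|v\|=1}\big(\langle x,v\rangle-f(v)\big).$$
By the assumption on $\Phi$, the supremum over $\mathbb B[0,1]$ is the same. The Fenchel–Moreau theorem completes the proof. □

**Example 3.4.** On $\ell_2$, with its canonical basis $\{e_i\}$, take $\Phi(p)=\frac12\|p^+\|^2$ and the unit vectors $u_i=p-\tau_ie_i$, $\tau_i>0$. Proposition 3.3 gives a set with $T(p)=\eta p^+$. This operator is nowhere Fréchet differentiable. Indeed, the vectors $h_i=(2|p_i|+1/i)e_i$ tend to $0$, while
$$\|T(p+h_i)+T(p-h_i)-2T(p)\|\ge\eta\|h_i\|/2 .$$

## 4. The derivative of $T$ at $\Gamma$-almost every point

We first show that approximate flatness of $\Delta_S^*$ along a set of directions passes to its second derivative at $\Gamma$-almost every point.

**Proposition 4.1.** *Let $Z\subset\mathbb H$ be nonempty and bounded. For $\Gamma$-almost every $p\in\mathbb B(0,1)$ the derivative $A(p)$ exists and*
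$$\inf_{h\in Z}G(p+h,p)=0\ \Longrightarrow\ \inf_{h\in Z}\langle A(p)h,h\rangle=0 .$$

**Proof.** It suffices to treat $p\in\mathbb B[0,\rho]$ for a fixed $\rho\in\,]0,1[$. Put $\rho':=(1+\rho)/2$ and let $T$ be $L$-Lipschitz on $\mathbb B[0,\rho']$. By convexity, $G(p+\tau h,p)\le\tau G(p+h,p)$ for $\tau\in\,]0,1]$. So we may shrink $Z$ by a homothety and assume $Z\subset\mathbb B[0,\rho'-\rho]$. The functions $p\mapsto G(p+h,p)$, $h\in Z$, are then equi-Lipschitz on $\mathbb B[0,\rho]$. Hence the set
$$F:=\{p\in\mathbb B[0,\rho]\mid\inf_{h\in Z}G(p+h,p)=0\}$$
is closed.

Since $A$ exists $\Gamma$-almost everywhere, it is enough to prove that for each $c>0$ the Borel set
$$E:=\{p\in F\mid A(p)\text{ exists and }\langle A(p)h,h\rangle\ge c\text{ for all }h\in Z\}$$
is $\Gamma$-null. For this we show that, for each $\varepsilon\in\,]0,1[$, the set
$$\mathcal U:=\{\gamma\in\Gamma(\mathbb H)\mid\mu(\gamma^{-1}(E))\le4\varepsilon\}$$
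has dense interior.

Maps depending on finitely many coordinates are dense in $\Gamma(\mathbb H)$. Let $\gamma$ depend only on $t\in[0,1]^d$, and let $\beta>0$. As $d$ may be taken arbitrarily large, it suffices to find $\gamma_1\in\operatorname{int}\mathcal U$ with
$$\|\gamma_1-\gamma\|_\infty\le\beta,\qquad\|D_j\gamma_1-D_j\gamma\|_\infty\le\beta\quad(j\le d).\tag{4}$$
Fix a $C^1$ function $\varphi:\mathbb R^d\to[0,1]$ supported in $]-1,1[^d$ with $|\{\varphi=1\}|\ge(1-\varepsilon)2^d$. Fix $\kappa\in\,]0,\beta]$ with $\kappa\|\nabla\varphi\|_\infty\le\beta$, and put $Y:=\gamma^{-1}(F)\subset[0,1]^d$.

*Step 1: small cubes.* By Rademacher's theorem for Hilbert space valued maps, almost every $a\in Y$ is an interior point of $[0,1]^d$ at which $T\circ\gamma$ is Fréchet differentiable. Fix such an $a$ and put $p:=\gamma(a)$. For small $r>0$ let $Q:=a+[-r,r]^d$ and $\delta_Q:=\kappa r$, and choose $h_Q\in Z$ with $G(p+h_Q,p)\le r^2$. By (3), with $C$ independent of $r$,
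$$\langle T(\gamma(t)+s\delta_Qh_Q)-T(p),h_Q\rangle\le Cr^2\qquad(t\in Q,\ s\in[0,1]).\tag{5}$$
Differentiability at $a$ gives $T(\gamma(t))+T(\gamma(2a-t))-2T(p)=o(r)$ uniformly on $Q$. So (5), applied at $2a-t$ with $s=0$, yields $\langle T(\gamma(t))-T(p),h_Q\rangle\ge-o(r)$. Consequently, for all small $r$ we have $Q\subset[0,1]^d$, $\gamma(Q)+[0,\delta_Q]h_Q\subset\mathbb B(0,\rho')$ and
$$\forall t\in Q,\quad\langle T(\gamma(t)+\delta_Qh_Q)-T(\gamma(t)),h_Q\rangle\le\tfrac12\varepsilon c\,\delta_Q.\tag{6}$$

*Step 2: the perturbation.* By Vitali's covering theorem, finitely many disjoint cubes $Q$ of this kind, with centres $a_Q$ and half-sides $r_Q$, satisfy $|Y\setminus\bigcup Q|<\varepsilon$. Choose a compact set $Y'\subset[0,1]^d\setminus(Y\cup\bigcup Q)$ with $|Y'\cup\bigcup Q|>1-\varepsilon$. Write points of $[0,1]^{\mathbb N}$ as $(t,s,w)$, where $s$ is the coordinate with index $d+1$, and put
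$$\gamma_1(t,s,w):=\gamma(t)+s\sum_Q\delta_Q\,\varphi\Big(\frac{t-a_Q}{r_Q}\Big)h_Q .$$
Then (4) holds. Let $Q'$ be the part of $Q$ where the corresponding cut-off equals $1$.

Let $\tilde\gamma$ belong to a sufficiently small neighbourhood of $\gamma_1$. Since the compact set $\gamma(Y')$ misses the closed set $F$, we have $\tilde\gamma(t,s,w)\notin F$ for $t\in Y'$. Moreover, for every $Q$, every $t\in Q'$ and all $s,w$,
$$\tilde\gamma(t,s,w)\in\mathbb B(0,\rho'),\qquad L\|D_{d+1}\tilde\gamma(t,s,w)-\delta_Qh_Q\|\le\varepsilon c\,\delta_Q .$$
Finally, by (6), the Lipschitz function $f(s):=\langle T(\tilde\gamma(t,s,w)),h_Q\rangle$ satisfies $f(1)-f(0)\le\varepsilon c\,\delta_Q$.

*Step 3: the measure estimate.* Fix such $Q$, $t$ and $w$. If $f'(s)$ exists and $q:=\tilde\gamma(t,s,w)$, then
$$f'(s)\ge\liminf_{\tau\downarrow0}\frac{\langle T(q+\tau\delta_Qh_Q)-T(q),h_Q\rangle}{\tau}-\varepsilon c\,\delta_Q\ge c\,\delta_Q\big(\mathbf 1_E(q)-\varepsilon\big).$$
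The last inequality uses the definition of $E$ when $q\in E$, and the monotonicity of $T$ otherwise. Integration gives $|\{s\mid\tilde\gamma(t,s,w)\in E\}|\le2\varepsilon$. The parameters $t\notin Y'\cup\bigcup Q'$ form a set of measure at most $2\varepsilon$. By Fubini's theorem, $\tilde\gamma\in\mathcal U$. □

**Theorem 4.2.** *For $\Gamma$-almost every $p\in\mathbb B(0,1)$ the derivative $A(p)$ exists and has the following properties:*

(i) *$A(p)$ is not invertible;*

(ii) *if $A(p)$ is Fredholm, then every sequence $\{y_i\}$ with $G(y_i,p)\to0$ has a strongly convergent subsequence, and $P_{A(p)(\mathbb H)}(y_i-p)\to0$;*

(iii) *if $A(p)$ is Fredholm, then every maximizing sequence for $T(p)$ has a strongly convergent subsequence; if moreover $S$ is closed, then $Q_S(T(p))$ is compact and has at least two points.*

**Proof.** Let $W_0:=\{0\}$ and let $W_m$ be the span of the first $m$ vectors of an orthonormal basis. Let $p$ satisfy the conclusion of Proposition 4.1 for all the sets
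$$Z_{m,l}:=\{h\in\mathbb B[0,2]\mid\operatorname{dist}(h,W_m)\ge1/l\},\qquad m\ge0,\ l\ge1 .$$

(i) If $1/l\le1-\|p\|$, the vectors $u_i-p$ from Fact 3.1(i) belong to $Z_{0,l}$. Hence $\lambda(p)=0$.

(ii) We may assume $\|y_i\|\le1$ for all $i$. Suppose that $\{y_i\}$ is not totally bounded. Then there is $l$ such that, for every $m$, infinitely many of the vectors $y_i-p$ lie in $Z_{m,l}$. Thus
$$\inf_{h\in Z_{m,l}}\langle A(p)h,h\rangle=0\quad\text{for every }m .$$
For large $m$, each point of the compact set $\ker A(p)\cap\mathbb B[0,2]$ is within $1/(2l)$ of $W_m$. Then $\operatorname{dist}(h,\ker A(p))\ge1/(2l)$ on $Z_{m,l}$, which contradicts (2). So $\{y_i\}$ is relatively compact. Its cluster points lie in $\partial\Delta_S(T(p))$, and (1) gives the second assertion.

(iii) The first assertion follows from (ii) and Fact 3.1(i). For closed $S$ it shows that $Q_S(x)$ is nonempty and compact, where $x:=T(p)$. If $Q_S(x)=\{s_0\}$, then all maximizing sequences converge to $s_0$. The formula
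$$\Delta_S(x)\,\partial\Delta_S(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{conv}\{x-s\mid s\in S,\ \|x-s\|\ge\Delta_S(x)-\varepsilon\}$$
of [13, Proposition 3.1(i)] then gives $\|p\|=1$, a contradiction. □

The sequences of subgradients considered in [13, Proposition 6.1, Corollary 6.4] satisfy $G(y_i,p)\to0$. Indeed, they have the form $y_i\in\partial\Delta_{S_i}(x_i)$ with $S_i\subset S$, $x_i\to T(p)$ and $\Delta_{S_i}(x_i)\to\Delta_S(T(p))$, and then $\Delta_S^*(y_i)\le\langle y_i,x_i\rangle-\Delta_{S_i}(x_i)$.

## 5. The derivative of $T$ along planes

In Section 4 the flat direction was allowed to change from one small cube to another. Now a single translation has to serve many small squares at once. This is achieved by a random choice among orthogonal directions.

**Theorem 5.1.** *Assume that $A$ exists and is weakly continuous on $\mathbb B(0,1)$, and let $V\subset\mathbb H$ be a two dimensional subspace. Then, for every $z$ in a residual subset of $\mathbb H$, the operator $A(p)$ is non-invertible for almost every $p\in(z+V)\cap\mathbb B(0,1)$.*

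**Proof.** Fix $\rho\in\,]0,1[$ and $c>0$. The set $R:=\{p\in\mathbb B[0,\rho]\mid\lambda(p)\ge c\}$ is closed. Put $R_z:=\{v\in V\mid z+v\in R\}$. It suffices to show that $|R_z|=0$ for a residual set of $z$.

By dominated convergence, $|R_{z+g}\setminus R_z|\to0$ as $g\to0$. So $z\mapsto|R_z|$ is upper semicontinuous, and its points of continuity form a residual set. At such a point $z$ we also have
$$\lim_{g\to0}|R_z\setminus R_{z+g}|=0.\tag{7}$$
Suppose that $|R_z|>0$. Put $\rho':=(1+\rho)/2$, let $T$ be $L$-Lipschitz on $\mathbb B[0,\rho']$, and put $L':=L/(1-\rho')$. Fix $\kappa\in\,]0,|R_z|[$ with $(1+12L')\sqrt\kappa\le c/2$.

Tile $V$ by dyadic squares of small side $\sigma$. By the Lebesgue density theorem, there are $N:=\lfloor\kappa\sigma^{-2}\rfloor$ squares $Q_1,\dots,Q_N$ with $|Q_i\cap R_z|\ge\sigma^2/2$. Pick $p_i\in z+(Q_i\cap R_z)$ and an integer $M\ge\sigma^{-2}$. Each $A(p_i)$ is invertible. Repeated use of Lemma 3.2 therefore gives an orthonormal family $\{e_{i,m}\mid i\le N,\ m\le M\}$ such that
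$$\forall q\in\mathbb B[0,\rho'],\quad\langle T(q)-T(p_i),e_{i,m}\rangle\le\sigma^2+L'\|q-p_i\|^2.\tag{8}$$
Let $s_1,\dots,s_N\in[0,1]$ and $m_1,\dots,m_N\in\{1,\dots,M\}$ be independent and uniformly distributed. Put
$$\delta:=\sigma^2/\sqrt\kappa,\qquad g:=\delta\sum_{i=1}^Ns_ie_{i,m_i}.$$
Then $\|g\|\le\delta\sqrt N\le\sigma$.

Fix $i$ and $v\in Q_i\cap R_z$. Write $e:=e_{i,m_i}$ and $q:=z+v+g-\delta s_ie$, so that $q$ is independent of $(s_i,m_i)$. The segment $[q,q+\delta e]$ lies in $\mathbb B[p_i,3\sigma]$, which is contained in $\mathbb B[0,\rho']$ for small $\sigma$. Integrating first in $s_i$, we get
$$\delta\,\mathbb E\langle A(z+v+g)e,e\rangle=\mathbb E\langle T(q+\delta e)-T(p_i),e\rangle-\mathbb E\langle T(q)-T(p_i),e\rangle .$$
By (8), the first expectation on the right is at most $(1+9L')\sigma^2$. Averaging over $m_i$ and using Bessel's inequality, the second has absolute value at most $3L\sigma/\sqrt M\le3L'\sigma^2$. Since $A$ is nonnegative, Markov's inequality gives
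$$\mathbb P(v\in R_{z+g})\le(1+12L')\sqrt\kappa/c\le\tfrac12 .$$
Hence $\mathbb E|R_z\setminus R_{z+g}|\ge N\sigma^2/4\ge\kappa/8$ for all small $\sigma$. As $\|g\|\le\sigma$, this contradicts (7). □

## 6. Almost everywhere invertibility of the derivative of $T$

In this section $\mathbb H=\ell_2$, $\{e_k\}$ is the canonical basis, and $p_k$ is the $k$-th coordinate of $p$.

**Theorem 6.1.** *For every $\varepsilon\in\,]0,1[$ there is a closed convex set $S$, with $\mathbb B[0,1-\varepsilon]\subset S\subset\mathbb B[0,1+\varepsilon]$, such that:*

(i) *$T$ is Lipschitz and Gâteaux differentiable on $\mathbb B(0,1)$, and $A$ is strongly continuous;*

(ii) *for every $p\in\mathbb B(0,1)$, the operator $A(p)$ is injective and $Q_S(T(p))=\emptyset$;*

(iii) *the set of $p\in\mathbb B(0,1)$ at which $A(p)$ is not invertible is Lebesgue null in every three dimensional affine subspace. In particular, it is Aronszajn null.*

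We construct a function to which Proposition 3.3 applies. Let $\{z^k\}_{k\ge1}$ be dense in $\mathbb B[0,1]$, and let $K$ be the compact injective operator given by $Ke_k=e_k/(3k)$. For $p\in\mathbb B(0,2)$ put
$$d_k(p):=\frac1k+\|K(p-z^k)\|^2,\qquad t_k(p):=d_k(p)+\sum_{j\ge k}d_j(p)p_j^2,$$
$$\Psi(p):=29\|Kp\|^2+\sum_{j\ge1}d_j(p)p_j^2 .$$
Then $d_k\le2$ and $1/k\le t_k\le10$. The function $\Psi$ is nearly flat along $e_k$ near $z^k$. Weighted sums of squares of this kind, convexified by an additional term, also appear in [1]. The Hessian of $\Psi$ is nowhere invertible on the unit ball, so the task is to restore invertibility almost everywhere without losing the flatness.

Let $\chi$ be the square of a $C^\infty$ function $\mathbb R\to[0,1]$ which is supported in $]1,25[$ and equals $1$ on $[4,16]$. For $n\ge0$ put $\chi_{n,k}(p):=\chi(4^nt_k(p))$, and let $J_n(p)$ be the diagonal operator with entries $\chi_{n,k}(p)$. For given $k$ and $p$, at least one of the numbers $\chi_{n,k}(p)$ equals $1$ and at most three are nonzero. Thus
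$$1\le\sum_{n\ge0}\chi_{n,k}^2\le3,\qquad\chi_{n,k}(p)\ne0\ \Longrightarrow\ \frac1k\le d_k(p)\le t_k(p)<25\cdot4^{-n}.\tag{9}$$
Finally, put
$$a_n:=2^{-12n/5},\qquad X_n(p):=J_n(p)p,\qquad\omega_n(x):=a_n^{7/8}\big(a_n^2+\|x\|^2\big)^{9/16},$$
$$\Phi_n:=\omega_n\circ X_n,\qquad\Phi:=\Lambda\Psi+\sum_{n\ge0}\Phi_n,$$
where $\Lambda$ is a large constant. The Hessian of $\omega_n$ is comparable to the identity for $\|x\|\le a_n$, while $\omega_n$ itself is very small on bounded sets. We abbreviate
$$r_n:=\big(a_n^2+\|X_n\|^2\big)^{1/2}\le3,\qquad\theta_n:=(a_n/r_n)^{7/8}\in\,]0,1].$$

**Lemma 6.2.** *The series $\sum\Phi_n$ converges uniformly on $\mathbb B(0,2)$. The gradient $\nabla\Phi$ is Lipschitz and has a strongly continuous Gâteaux derivative $\mathcal A$. If $\Lambda$ is large enough, then*
$$\langle\mathcal A(p)h,h\rangle\ge\|Kh\|^2+\tfrac1{16}\inf_n\theta_n(p)\,\|h\|^2\tag{10}$$
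*for all $p\in\mathbb B(0,2)$ and $h\in\mathbb H$. In particular, $\Phi$ is convex.*

**Proof.** The $t_k$ are polynomials whose derivatives are bounded on $\mathbb B(0,2)$ uniformly in $k$. Hence each $\Phi_n$ is $C^\infty$ in the Fréchet sense. Below, primes denote derivatives at $p$ along $h$, and $C$ denotes constants depending only on $\chi$. Put
$$[h]^2:=\|Kh\|^2+\sum_jd_j(p)h_j^2\le3\|h\|^2 .$$

We have $|d_j'|\le2\sqrt{d_j}\,\|Kh\|$ and $d_j''=2\|Kh\|^2$. Furthermore,
$$(d_jp_j^2)'=d_j'p_j^2+2d_jp_jh_j,\qquad(d_jp_j^2)''=2\|Kh\|^2p_j^2+4d_j'p_jh_j+2d_jh_j^2,$$
where $|4d_j'p_jh_j|\le d_jh_j^2+16\|Kh\|^2p_j^2$. Summing, and using $\|p\|<2$ and the Cauchy–Schwarz inequality, we obtain
$$[h]^2\le\Psi''\le C[h]^2,\qquad|t_k'|\le C\sqrt{t_k}\,[h],\qquad|t_k''|\le C[h]^2.\tag{11}$$
Since $\chi$ is a square, $(d\chi/dt)^2\le C\chi$. As $\chi$ is supported in $]1,25[$, it follows that
$$|\chi_{n,k}'|^2\le C4^n\chi_{n,k}[h]^2,\qquad|\chi_{n,k}''|\le C4^n[h]^2.\tag{12}$$

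Put $Y_n:=(\chi_{n,k}'p_k)_k$. Then
$$X_n'=J_nh+Y_n,\qquad\langle X_n,X_n''\rangle=2\langle Y_n,J_nh\rangle+\sum_k\chi_{n,k}\chi_{n,k}''p_k^2 .$$
Put $\varepsilon_n:=2^{-n/20}$, so that $4^na_n^{7/8}=\varepsilon_n^2$ and $4^n\theta_nr_n\le2\varepsilon_n^2$. Since $\sum_k\chi_{n,k}p_k^2=\langle X_n,p\rangle\le2r_n$, (12) yields $\|Y_n\|^2\le C4^nr_n[h]^2$ and
$$\theta_n\|Y_n\|^2+\theta_n\Big|\sum_k\chi_{n,k}\chi_{n,k}''p_k^2\Big|\le C\varepsilon_n^2[h]^2.\tag{13}$$

At the point $X_n$, the gradient of $\omega_n$ is $\frac98\theta_nX_n$ and its Hessian is
$$M_n=\tfrac98\theta_n\big(\mathrm{Id}-\tfrac78r_n^{-2}X_n\otimes X_n\big),\qquad\text{so that}\qquad\tfrac18\theta_n\mathrm{Id}\le M_n\le2\theta_n\mathrm{Id}.$$
Thus $0\le\Phi_n\le C4^{-n}$ and $\|\nabla\Phi_n\|\le C2^{-n}$, and both $\sum\Phi_n$ and $\sum\nabla\Phi_n$ converge uniformly. Next,
$$\Phi_n''=\langle M_nX_n',X_n'\rangle+\tfrac98\theta_n\langle X_n,X_n''\rangle .$$
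By (13), the Hessian of $\Phi_n$ equals $J_nM_nJ_n+R_n$, where $R_n$ is self-adjoint and
$$|\langle R_nh,h\rangle|\le C\varepsilon_n\sqrt{\theta_n}\,\|J_nh\|\,[h]+C\varepsilon_n^2[h]^2 .$$
Consequently $\|R_n\|\le C\varepsilon_n$ and
$$\Phi_n''\ge\tfrac1{16}\theta_n\|J_nh\|^2-C\varepsilon_n^2[h]^2.\tag{14}$$

By (9), for $N\le N'$,
$$\Big\|\sum_{n=N}^{N'}J_nM_nJ_nh\Big\|^2\le3\sum_{n\ge N}\|M_nJ_nh\|^2\le36\sum_{k>4^N/25}h_k^2 .$$
Hence, for each $h$, the series $\sum_n\nabla^2\Phi_n(p)h$ converges uniformly in $p$, and its partial sums are bounded by $C\|h\|$. Termwise integration along segments shows that $\nabla\Phi$ is Lipschitz and has the strongly continuous Gâteaux derivative $\mathcal A=\Lambda\nabla^2\Psi+\sum_n\nabla^2\Phi_n$. For $\Lambda\ge1+C\sum\varepsilon_n^2$, inequality (10) follows from (9), (11) and (14). □

From now on such a $\Lambda$ is fixed.

**Lemma 6.3.** *For every $p\in\mathbb B(0,1)$ there are unit vectors $u^i$ tending weakly to $p$ with $\Phi(u^i)\to\Phi(p)$.*

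**Proof.** Choose $k_i\to\infty$ with $z^{k_i}\to p$, and $\tau_i\in\,]0,2]$ such that $u^i:=p+\tau_ie_{k_i}$ is a unit vector. Then $Ku^i\to Kp$, so $\sup_j|d_j(u^i)-d_j(p)|\to0$. Also $d_{k_i}(p)\to0$. Hence
$$\sum_j\big|d_j(u^i)(u^i_j)^2-d_j(p)p_j^2\big|\to0 .$$
This gives $\Psi(u^i)\to\Psi(p)$ and $\sup_k|t_k(u^i)-t_k(p)|\to0$. In particular $\|J_n(u^i)-J_n(p)\|\to0$ for each $n$.

Moreover,
$$t_{k_i}(p)\le d_{k_i}(p)+2\sum_{j\ge k_i}p_j^2\to0,$$
so for fixed $n$ we have $J_n(p)e_{k_i}=0$ for large $i$. Therefore $X_n(u^i)\to X_n(p)$ and $\Phi_n(u^i)\to\Phi_n(p)$. The uniform convergence of $\sum\Phi_n$ finishes the proof. □

The tail sums in $t_k$ were included for the sake of the next estimate.

**Lemma 6.4.** *Let $\Omega$ be a nonempty intersection of $\mathbb B(0,1)$ with a three dimensional affine subspace, and put $E_n:=\{p\in\Omega\mid\|X_n(p)\|>a_n\}$. Then $|E_n|\le C2^{-n/25}$, with $C$ independent of $n$.*

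**Proof.** In this proof constants may depend on $\Omega$. Put $b_j:=\sup_{p\in\Omega}|p_j|$. For all $j$ and all $\tau>0$,
$$|\{p\in\Omega\mid d_j(p)<\tau^2\}|\le C\tau^3,\qquad|\{p\in\Omega\mid|p_j|<\tau b_j\}|\le C\tau.\tag{15}$$
The first bound holds because $K$ is bounded below on each finite dimensional subspace. The second is trivial for $\tau>\frac12$. If $\tau\le\frac12$ and the set is nonempty, then the affine function $p_j$ has slope at least $b_j/4$ on $\Omega$, so the set lies in a slab of width $8\tau$.

Assume $m:=|E_n|>0$. For $p\in E_n$ let $k(p)$ be the least $k$ with $\chi_{n,k}(p)\ne0$. Let $k_0$ be a median of $k(\cdot)$, so that both sets
$$E':=\{p\in E_n\mid k(p)\le k_0\},\qquad E'':=\{p\in E_n\mid k(p)\ge k_0\}$$
have measure at least $m/2$.

For $p\in E'$, (9) gives
$$\sum_{j\ge k_0}d_j(p)p_j^2\le t_{k(p)}(p)<25\cdot4^{-n}.$$
Take $\tau=c_0m$, with $c_0>0$ depending only on $\Omega$ and so small that the two sets in (15) have total measure at most $m/4$. Then $\int_{E'}d_jp_j^2\ge\frac m4\tau^4b_j^2$ for every $j$. Summing over $j\ge k_0$, we obtain
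$$\sum_{j\ge k_0}b_j^2\le C4^{-n}m^{-4}.\tag{16}$$

For $p\in E''$, (9) gives
$$a_n^2<\|X_n(p)\|^2\le\sum_{j\ge k_0}b_j^2\,\mathbf 1_{\{d_j<25\cdot4^{-n}\}}(p).$$
Integrating over $E''$ and using (15) and (16), we get $a_n^2m\le C8^{-n}4^{-n}m^{-4}$. Thus $m^5\le C2^{-5n}a_n^{-2}=C2^{-n/5}$. □

**Proof of Theorem 6.1.** By Lemmas 6.2 and 6.3, Proposition 3.3 applies to $\Phi$. For small $\eta>0$ it gives a closed convex set $S$ between the two balls with $T=\eta\nabla\Phi$ and $A=\eta\mathcal A$. This proves (i).

By (10), every $A(p)$ is injective, so $\partial\Delta_S(T(p))=\{p\}$ by (1). A farthest point would give a subgradient of norm one. This proves (ii).

By Lemma 6.4 and the Borel–Cantelli lemma, almost every $p\in\Omega$ satisfies $\|X_n(p)\|\le a_n$ for all large $n$. For such $p$ we have $\inf_n\theta_n(p)>0$, and $A(p)$ is invertible by (10). The set $\{\lambda=0\}$ is Borel, since $\lambda$ is upper semicontinuous. This proves (iii). □

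For this set $S$, no maximizing sequence for any $T(p)$ has a convergent subsequence, since $S$ is closed and $Q_S(T(p))=\emptyset$. Yet outside an Aronszajn null set, $A(p)$ has closed image and trivial kernel. So the Gâteaux version of [13, Proposition 6.1(ii)], which holds $\Gamma$-almost everywhere for every bounded set by Theorem 4.2, fails for this set almost everywhere with respect to every nondegenerate Gaussian measure.
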